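# Mixed Linear Regression with Multiple Components and Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed linear regression (MLR) when the number of components $K$ is large and the covariate distribution is unknown. We show that two responses per label suffice to learn the mixture in time polynomial in $K$ and the dimension, under *every* covariate distribution. Only the difference of the two responses is needed. If the one-dimensional marginals have polynomially bounded densities, we recover noiseless regressors exactly, with no separation or rank condition. This covers all isotropic log-concave designs and all bounded designs with inverse-polynomial smoothing. It also contains the recent exact recovery theorem for Gaussian MLR, because one Gaussian observation can be split into a difference. We then show that the pairing matters. With one response per label, statistical query algorithms have superpolynomial cost on a smoothed design that our method solves from pairs. The algorithm raises the frequency of a conditional characteristic function in small steps. Each step compresses its features to $K$ dimensions, and a product of three residuals repairs the resulting error.

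## 1 Introduction

In mixed linear regression, each response $y$ is produced from a covariate $x\in\mathbb R^d$ by one of $K$ unknown linear models $w_1^*,\dots,w_K^*$. The label of that model is hidden. The model describes heterogeneous populations, switching time series and collections of related regression tasks.

The problem is NP-hard in the worst case [19]. Zhong, Jain and Dhillon [21] approached it through the product of residuals

$$\prod_{k=1}^K (y-x^Tw_k). \tag{1}$$

At the true parameters, (1) vanishes on every noiseless sample, whatever the covariate distribution. Solving for its coefficients gives a method for any covariates in general position [18], but there are $\binom{d+K}{K}$ coefficients. For Gaussian covariates, [21] minimized the square of (1) with $\widetilde O(d)$ samples, at a cost exponential in $K$. A long line of work has since reached polynomial dependence on $K$ for arbitrary regressors [2], by means of exact Gaussian identities. This leaves a basic question. Can the cost be polynomial in $K$ while keeping the freedom in the covariates that (1) suggests?

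We show that the answer depends on whether two responses can share a label. Suppose that $u$ and $v$ are independent draws from any distribution and that we observe $y=(u-v)^Tw_z^*$, where the label $z$ equals $k$ with probability $p_k$. Then

$$\mathbb E[e^{\mathrm i sy}\mid u,v]=\sum_{k=1}^K p_k\,e^{\mathrm i s u^Tw_k^*}\,\overline{e^{\mathrm i s v^Tw_k^*}} \tag{2}$$

is a positive semidefinite kernel of rank at most $K$. Given features that approximate the $K$ exponentials, we can learn this kernel by least squares and keep its top $K$ eigenfunctions. These then provide features at a slightly higher frequency.

The obstacle is that compression turns an error $\eta$ into roughly $\sqrt\eta$, which soon destroys all accuracy. We remove this loss with an identity whose remainder is a product of three residuals. The identity holds at each covariate separately, so it needs no assumption on the distribution.

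**Unpaired observations:** Without pairs, the kernel (2) is not available in general. We prove that no other statistical query method restores polynomial cost, even when the covariates are independent and smoothed at an inverse-polynomial scale.

Our contributions are as follows.

**(1) Distribution-free learning.** For bounded responses, we learn the conditional law of $y$ in polynomial time under every covariate distribution (Theorem 1 and Corollary 1).

**(2) Parameter recovery.** Under a bound on marginal densities, we obtain global convergence and exact noiseless recovery, for arbitrary regressors (Theorems 2 and 3).

**(3) Lower bounds.** With one response per label, distribution-free learning is as hard as learning sparse noisy parities (Proposition 1). Smoothed parameter recovery has statistical query cost $K^{\widetilde\Omega(\sqrt{\log K})}$ (Theorem 4).

The exponents in our upper bounds are absolute constants, but they are very large. The results concern polynomial-time solvability, and we report no experiments.

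## 2 Related Work

**Gaussian covariates.** Tensor initialization followed by local refinement works when the regressors are well conditioned [20, 21]. Without that condition, the dependence on $K$ fell from exponential [13] to subexponential [4] and then to quasi-polynomial [6]. Diakonikolas and Kane [7] obtained polynomial-time density estimation at constant noise. The closest result is that of Cao, Qi and Wang [2]. They estimate the density at every noise level and recover noiseless regressors exactly in polynomial time, for standard Gaussian covariates. Theorem 3 extends their exact recovery result by a different method. We do not subsume their density estimation theorem.

**Other covariates.** Chaganty and Liang [3] estimate moment tensors by regression and need linearly independent regressors. Sedghi et al. [16] also need the score function of the design.

**Batches.** Kong et al. [12] allow subgaussian covariates when responses come in batches with a common label. Some batches must have size about $\sqrt K$. Sum-of-squares methods reduce this to order $\log K$ at quasi-polynomial cost [11]. Jain et al. [9] let the design depend on the component, with batches of size up to about $\sqrt K$. We need batches of size two. On the other hand, those works recover parameters at constant noise, whereas our recovery theorem tolerates only inverse-polynomial noise. For unrestricted mixtures, even identifiability can require batches of size $2K-1$ [17].

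**Techniques.** Several of our ingredients come from earlier work.

- Growing a feature space and truncating it to rank $K$ is due to Liu and Li [14] and was developed in [7, 2].
- Pairs are used to estimate a low-rank second moment in [12], and Fourier methods for MLR appear in [4].
- Gradually raising the frequency is known in imaging as frequency marching [1].
- Our correction identity is the cubic form of the Newton–Schulz iteration for reciprocals [15].
- Shrinking a list of centers follows [6], and exploiting gaps between scales follows [2].
- The lower bounds use the moment-matching strategy of [8] and an encoding of parities by mixtures as in [5].

The new step is to use the correction identity to make repeated compression stable under an unknown distribution.

## 3 Mixed Linear Regression with Arbitrary Covariates

Let $\mu$ be an unknown distribution on $\mathbb R^d$. We observe independent copies of $(u,v,y)$, where

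$$u,v\overset{\text{i.i.d.}}{\sim}\mu,\qquad y=u^Tw_z^*-v^Tw_{z'}^*+\xi. \tag{3}$$

The labels and noise $(z,z',\xi)$ are independent of $(u,v)$, and the regressors are distinct. The labels are *shared* if $z=z'$. In that case we write $p_k=\Pr(z=k)$ and $p_{\min}=\min_kp_k$. Shared labels arise in three ways.

- **Pairs.** Given two MLR observations with the same label, subtract their responses.
- **Comparisons.** A respondent of type $z$ reports only the difference between the values of two items.
- **One Gaussian observation.** Given $(x,y)$ with $x\sim\mathcal N(0,I)$, draw $g\sim\mathcal N(0,I)$. Then $u=(g+x)/2$ and $v=(g-x)/2$ are i.i.d., and $u-v=x$. Thus (3) contains the MLR model of [21].

**Notation.** We write $\mathrm i$ for the imaginary unit and $A^H$ for the conjugate transpose. The norm $\|\cdot\|$ is Euclidean or spectral, and $W_1$ is the Wasserstein distance. Define

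$$Q_{jk}(s)=\mathbb E\big[e^{\mathrm is\xi}\mathbf 1\{z=j,z'=k\}\big],\qquad F_s(u,v)=\sum_{j,k}Q_{jk}(s)\,e^{\mathrm isu^Tw_j^*}e^{-\mathrm isv^Tw_k^*}.$$

Then $F_s(u,v)=\mathbb E[e^{\mathrm isy}\mid u,v]$ and $\sum_{j,k}|Q_{jk}(s)|\le1$.

The *cost* of an algorithm bounds both its observations and its operations on real numbers. We allow complex exponentials, standard random draws, and Hermitian eigendecompositions at cubic cost. The algorithms need only an upper bound on $K$ and a lower bound on $p_{\min}$. Throughout, $C_0$ is a sufficiently large absolute constant.

### 3.1 Distribution-Free Learning

**Theorem 1 (Learning the Characteristic Function).** *Let $\mu$ be arbitrary. Suppose we are given $\lambda>0$, $\gamma\in(0,1]$, a set $\Omega_0$ with a membership test, and a list $\mathcal C$ of at most $K$ vectors, such that:*

*(a) for each $k$, some $c\in\mathcal C$ satisfies $|u^T(w_k^*-c)|\le1$ for all $u\in\Omega_0$;*

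*(b) $\frac12(Q(s)+Q(s)^H)\succeq\gamma I$ for $0\le s\le\lambda$.*

*For any $\epsilon\in(0,1)$, Algorithm 1 has cost $(2dK(1+\lambda)/(\gamma\epsilon))^{O(1)}$. It returns a function $\hat F$, computable at the same cost, with*

$$\Pr\big(u,v\in\Omega_0\ \text{ and }\ |\hat F(u,v)-F_\lambda(u,v)|>\epsilon\big)\le\epsilon .$$

*The probability is over the run and fresh independent $u,v\sim\mu$.*

Condition (a) fixes the scale. For responses bounded by one, we take $\mathcal C=\{0\}$. With shared labels and no noise, (b) holds with $\gamma=p_{\min}$.

---

**Algorithm 1** Frequency Continuation

**Input:** $\lambda,\gamma,\epsilon,\Omega_0,\mathcal C$.

Set $P=\lceil100dK(1+\lambda)/(\gamma\epsilon)\rceil$, $n=P^{40}$, $\delta=\lambda/n$ and $N=P^{970}$. Let $\tau(u)$ list the functions $e^{\mathrm ij\delta c^Tu}u^\alpha$ for $j\in\{0,1,2,3\}$, $c\in\mathcal C$ and monomials $u^\alpha$ of degree below $800$.

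**For** $m=1,\dots,n$:

1. *Expand.* Put
$$\phi(u)=\mathbf 1_{\Omega_{m-1}}(u)\,\tau(u)\otimes\big(1,\psi_1(u),\dots,\psi_{m-1}(u)\big)^{\otimes3},\qquad \Phi(u,v)=\phi(u)\otimes\overline{\phi(v)}.$$
2. *Anchor.* Draw fresh $u_1,\dots,u_N\sim\mu$. Let $a(u)$ be the least-norm solution of $\sum_la_l\phi(u_l)=\phi(u)$. Let $\Omega_m$ consist of the $u\in\Omega_{m-1}$ for which it exists and has norm at most $1$. Set $a(u)=0$ outside $\Omega_m$.
3. *Regress.* Draw $N^{67}$ fresh observations $(u_t',v_t',y_t)$. For each $l,l'\le N$, let $b$ be the least-norm solution of $\sum_tb_t\Phi(u_t',v_t')=\Phi(u_l,u_{l'})$, or zero if there is none. Set $\hat H_{ll'}=\sum_tb_te^{\mathrm im\delta y_t}$.
4. *Compress.* Let $U\in\mathbb C^{N\times K}$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat H+\hat H^H$. Set $\psi_m(u)=U^Ta(u)$.

**Output:** $\hat F(u,v)=a(u)^T\hat H\,\overline{a(v)}$ from the last pass.

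---

To prove the theorem, we maintain that a linear function of $\psi_m(u)$ approximates each $e^{\mathrm im\delta u^Tw_k^*}$ within $N^{-11}$. Expansion improves this to $N^{-32}$ at the next frequency. Regression and compression bring it back to $N^{-11}$. Hence the error does not accumulate, and each pass adds only $K$ features. The full proof is in Appendix A.2.

**Corollary 1 (Learning the Conditional Law).** *Let $\mu$ be arbitrary, with $|u^Tw_k^*|\le1$ almost surely for all $k$. Suppose $\frac12(Q(0)+Q(0)^T)\succeq\gamma I$.*

*(i) If $\xi=0$, the law of $y$ given $(u,v)$ can be learned to expected $W_1$ error $\epsilon$ at cost $\mathrm{poly}(d,K,1/\gamma,1/\epsilon)$.*

*(ii) If $\xi\sim\mathcal N(0,\sigma^2)$ is independent of the labels, with known $\sigma\in(0,1]$, the conditional density can be learned to expected $L^1$ error $\epsilon$ at cost $\mathrm{poly}(d,K,1/\gamma,1/\sigma,1/\epsilon)$.*

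Since $\mu$ is arbitrary, the corollary includes discrete covariates and regression on any $d$ nonlinear features.

When both responses of a noiseless pair are seen, it also gives the law of a single response. Replace each of the two observations by $(0,0)$ independently with probability $1/2$. This preserves (3), with design $(\mu+\delta_0)/2$, and the law at $(u,0)$ is the desired one.

### 3.2 Global Convergence Algorithm

An arbitrary design need not identify the regressors. For parameter recovery we use the following condition, whose first part is a normalization.

**Assumption 1.** *We have $\mathbb E\|u\|\le1$. For every unit vector $a$, the variable $a^Tu$ has density at most $L$, where $L\ge1$ is known.*

**Theorem 2 (Global Convergence Guarantee).** *Suppose the labels are shared, Assumption 1 holds, and $\|w_k^*\|\le B$. For $0<\epsilon<B$ and $\beta\in(0,1)$, put*

$$S=\big\lceil C_0\,dKL\log_2(2B/\epsilon)/(p_{\min}\beta)\big\rceil .$$

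*If $\mathbb E|\xi|\le\epsilon S^{-18}$, then with probability at least $1-\beta$, Algorithm 2 returns at most $K$ vectors within Hausdorff distance $\epsilon$ of $\{w_1^*,\dots,w_K^*\}$. Its cost is $S^{O(1)}$.*

---

**Algorithm 2** Parameter Recovery

Start with $\mathcal C=\{0\}$ and $r=B$. **While** $r>\epsilon$:

1. Set $\rho=r/(6S^{15})$ and draw $u_0,\dots,u_{d+1}\sim\mu$.
2. Draw $S^5$ frequencies $\lambda$ from the triangular density on $[-1/\rho,1/\rho]$. Estimate each $F_\lambda$ by Algorithm 1, with accuracy $S^{-9}$, $\gamma=p_{\min}/2$ and $\Omega_0=\{\|u\|\le S^3\}$. For this call, divide responses and centers by $rS^3$ and multiply the frequency by $rS^3$. Use $F_{-\lambda}=\overline{F_\lambda}$.
3. Let $(a,b)$ range over $(1,0)$ and all $(l,0),(l,1)$ with $l\ge2$. Consider the multiples $t$ of $\rho$ within $3rS^3$ of some $c^T(u_a-u_b)$, $c\in\mathcal C$. Put $t$ in $Z_{ab}$ if the average of $\mathrm{Re}\,[\hat F_\lambda(u_a,u_b)e^{-\mathrm i\lambda t}]$ is at least $p_{\min}/2$.
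4. For each $t\in Z_{10}$ and each $l\ge2$, choose $t_l\in Z_{l0}$ with $t_l-t$ within $3S\rho$ of $Z_{l1}$. Solve $c^T(u_l-u_0)=t_l$, $2\le l\le d+1$, to obtain a candidate $c$.
5. Replace $\mathcal C$ by a maximal set of candidates with pairwise distances above $r/3$. Halve $r$.

**Output:** $\mathcal C$. Report failure if a step is impossible or $|\mathcal C|>K$.

---

Step 3 finds the $K$ predicted differences for a pair of items, without their labels. Step 4 matches these lists, using the fact that one component's differences add to zero around a triangle. The proof is in Appendix B.1.

**Remark.** The labels need only be shared occasionally. Suppose both responses are seen, with i.i.d. noise independent of the labels. The second response reuses the first label with known probability $\theta>0$, and otherwise draws a fresh one. Then Theorem 2 holds at cost $(S/\theta)^{O(1)}$. See Appendix B.2.

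### 3.3 Exact Recovery

Without noise, the dependence on the scale of the regressors can be removed.

**Theorem 3 (Exact Recovery).** *Suppose the labels are shared, Assumption 1 holds, and $\xi=0$. The set $\{w_1^*,\dots,w_K^*\}$ can be recovered exactly with probability at least $1-\beta$, at cost $\mathrm{poly}(d,K,L,1/p_{\min},1/\beta)$. The cost does not depend on the norms or the separation of the regressors.*

We run Algorithm 2 to exponentially high accuracy, split the components at a large gap, and recurse. The proof is in Appendix B.3. Repeating the algorithm and taking a majority reduces the dependence on $\beta$ to $\log(1/\beta)$.

After rescaling so that $\mathbb E\|u\|\le1$, the theorem applies to the following designs.

- **Pairs from an unknown isotropic log-concave distribution.** Its marginal densities are at most $1$ before rescaling, so $L=\sqrt d$ suffices.
- **Pairs from any distribution on the unit ball, perturbed by $\mathcal N(0,\varsigma^2I)$.** Here $L=\sqrt d+1/\varsigma$ suffices, so the cost is polynomial in $1/\varsigma$.
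- **Single Gaussian observations.** The splitting above recovers [2, Theorem 1.2].
- **Single observations with independent standard Laplace coordinates.** Take $u_j=\max(x_j,0)+E_j$ and $v_j=\max(-x_j,0)+E_j$, with independent exponentials $E_j$ of mean $1/2$. All coordinates of $u$ and $v$ are then independent standard exponentials, and $L=\mathrm{poly}(d)$.

## 4 Unpaired Observations

We now return to ordinary MLR, in which each observation $(x,y)$ has its own independent label. We first show that Corollary 1 is unlikely to extend to this setting.

**Proposition 1.** *Consider noiseless MLR with $x$ uniform on $\{\pm1\}^d$ and $|y|\le1$. Suppose the law of $y$ given $x$ can be learned to expected $W_1$ error $\epsilon$ at cost $\mathrm{poly}(d,K,1/p_{\min},1/\epsilon)$. Then parities of $\lceil\log_2d\rceil$ variables with noise rate $1/4$ can be learned to accuracy $9/10$ at cost $\mathrm{poly}(d)$.*

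No such algorithm for noisy parities is known. The proof is in Appendix C.1.

On the hypercube the regressors need not be identifiable. One could hope that slight smoothing, which restores identifiability, also removes the computational difficulty. The next theorem rules this out for statistical query (SQ) algorithms [10]. Such an algorithm submits functions $q(x,y)\in[-1,1]$ and receives $\mathbb Eq$ up to an adversarial error within a given tolerance.

**Theorem 4 (Smoothed Lower Bound).** *There is an absolute $c>0$ such that the following holds for infinitely many $K$. There are $d\le K$, $\varsigma\ge1/K$, $\sigma=K^{-\omega(1)}$, and a random family of $K$ equally weighted regressors with norms at most $K$ and pairwise distances at least $1/K$. Let $x$ be uniform on $\{\pm1\}^d$ plus $\mathcal N(0,\varsigma^2I)$, and let $y=x^Tw_z^*+\mathcal N(0,\sigma^2)$. Put*

$$R=K^{c\sqrt{\log K}/\log\log K}.$$

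*Consider any SQ algorithm that makes at most $R$ queries of tolerance $1/R$ and outputs at most $K$ vectors. For some valid oracle, the probability that an output vector lies at distance less than $1/2$ from a regressor is $o(1)$.*

Given pairs from these same instances, Theorem 2 recovers all regressors to any inverse-polynomial accuracy at cost $\mathrm{poly}(K)$. By the remark after that theorem, it suffices that labels repeat with probability $1/K$.

The construction uses sparse regressors whose supports and signs have limited independence. Statistics of very few coordinates do not depend on the hidden supports. Statistics of a moderate number are damped at every frequency. Statistics of many coordinates rarely meet a hidden support. The proof is in Appendix C.2.

Our results do not settle polynomial-time recovery from unpaired observations under a general log-concave design.

# Appendix

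## A Proofs of Distribution-Free Learning

### A.1 Some Lemmata

The two lemmata below are proved in Section A.4. The first is a standard leverage-score argument.

**Lemma 1.** *Let $X_0,\dots,X_N$ be i.i.d. in $\mathbb C^M$, and let $0<s\le1$. With probability at least $1-2M/(sN)$, we can write $X_0=\sum_{l=1}^Na_lX_l$ with $\|a\|^2\le s$.*

**Lemma 2 (Cubic Correction).** *For each $m\ge1$ there is a polynomial $A_m(\zeta,b_1,\dots,b_{m-1})$ of degree at most $3$ in $\zeta$ and total degree at most $3$ in the $b_j$. The absolute values of its coefficients sum to at most $14m^3$. If $|\zeta|=1$ and $|b_j-\zeta^j|\le\varepsilon$ for all $j<m$, then*

$$|A_m-\zeta^m|\le(2m\varepsilon)^3 .$$

### A.2 Proof of Theorem 1

The vector $\tau$ has at most $4K(d+1)^{799}\le P^{800}$ entries. So in every pass, $\phi$ has dimension at most

$$P^{800}(nK)^3\le P^{923}=:M .$$

At any point $u$, we evaluate $\psi_1(u),\psi_2(u),\dots$ in order, using only earlier values at the same point. This gives the stated costs.

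Put $\eta=N^{-32}$ and $N_1=N^{67}$. Consider the following statement.

> $(I_m)$: For each $k$ there is $\theta_{m,k}\in\mathbb C^K$ with $|\theta_{m,k}^T\psi_m(u)-e^{\mathrm im\delta u^Tw_k^*}|\le N^{-11}$ for all $u\in\Omega_m$.

Condition on the first $m-1$ passes and assume $(I_1),\dots,(I_{m-1})$. We show that $(I_m)$ fails with probability at most $3/N$. Write

$$f_k(u)=\mathbf 1_{\Omega_{m-1}}(u)\,e^{\mathrm im\delta u^Tw_k^*},\qquad \widetilde F(u,v)=\sum_{j,k}Q_{jk}(m\delta)f_j(u)\overline{f_k(v)} .$$

**Step 1. Expansion.** Fix $k$ and $u\in\Omega_{m-1}$. Apply Lemma 2 with $\zeta=e^{\mathrm i\delta u^Tw_k^*}$ and $b_j=\theta_{j,k}^T\psi_j(u)$. It gives

$$|A_m-\zeta^m|\le8n^3N^{-33}\le\eta/2 .$$

Let $c$ be the center for $k$ in condition (a). For $j\le3$, write $\zeta^j=e^{\mathrm ij\delta c^Tu}e^{\mathrm ij\delta u^T(w_k^*-c)}$. Replace the second factor by its Taylor polynomial of degree $799$. The error is at most $(3\delta)^{800}/800!\le\delta^{800}$. Since $|b_j|\le2$ and $\delta\le P^{-39}$, these replacements change $A_m$ by at most

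$$112\,n^3\delta^{800}\le112\,P^{-31080}\le\tfrac12P^{-31040}=\eta/2 .$$

The resulting expression is linear in $\phi(u)$, with coefficients that do not depend on $u$. Both $\phi$ and $f_k$ vanish outside $\Omega_{m-1}$. Hence there is a vector $\vartheta_k$ such that

$$|\vartheta_k^T\phi(u)-f_k(u)|\le\eta\quad\text{for all }u. \tag{4}$$

Since $\sum|Q_{jk}|\le1$, there is also a linear functional $\mathcal L$ such that

$$|\mathcal L\Phi(u,v)-\widetilde F(u,v)|\le3\eta\quad\text{for all }u,v. \tag{5}$$

**Step 2. Anchors.** Let $g_k=(f_k(u_l))_{l\le N}$. For $u\in\Omega_m$ we have $\|a(u)\|_1\le\sqrt N$, so (4) gives

$$|a(u)^Tg_k-f_k(u)|\le2\sqrt N\eta . \tag{6}$$

By Lemma 1, a fresh $u\sim\mu$ lies in $\Omega_{m-1}\setminus\Omega_m$ with probability at most $2M/N$.

**Step 3. Regression.** Let $H_{ll'}=\widetilde F(u_l,u_{l'})$. Fix $l$ and $l'$, possibly equal. For the analysis only, draw $N^4$ further independent points $h_j\sim\mu$. By Lemma 1, except with probability $2M/N^4$,

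$$\phi(u_{l'})=\sum_j\alpha_j\phi(h_j)\quad\text{with }\|\alpha\|_1\le N^2 .$$

Each pair $(u_l,h_j)$ has the law of a training pair and is independent of the training pairs. Apply Lemma 1 in dimension $M^2$ with $s=N^{10}/N_1$. Except with probability $N^4\cdot2M^2/N^{10}$, every $\Phi(u_l,h_j)$ is a combination of the training features with coefficient norm at most $N^5/\sqrt{N_1}$.

Since $\Phi(u_l,u_{l'})=\sum_j\bar\alpha_j\Phi(u_l,h_j)$, the least-norm solution $b$ exists and satisfies

$$\|b\|\le N^7/\sqrt{N_1},\qquad\|b\|_1\le N^7. \tag{7}$$

By a union bound, (7) holds for all $N^2$ entries except with probability $2M/N^2+2M^2/N^4\le2/N$.

Now condition on all covariates, which determine every $b$. Put $Y_t=\mathbf 1_{\Omega_{m-1}}(u_t')\mathbf 1_{\Omega_{m-1}}(v_t')e^{\mathrm im\delta y_t}$. The $Y_t$ are independent, have modulus at most $1$, and have means $\widetilde F(u_t',v_t')$. A least-norm solution puts no weight on a zero feature vector, so $\hat H_{ll'}=\sum_tb_tY_t$.

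By (5) and (7), the conditional mean of $\hat H_{ll'}$ is within $3\eta(N^7+1)$ of $H_{ll'}$. By Chebyshev's inequality, $\hat H_{ll'}$ deviates from its mean by more than $N^7\eta$ with probability at most $1/(N_1\eta^2)=N^{-3}$. Thus, except with total probability $3/N$, every entry has error at most $7N^7\eta$. Consequently

$$\|\hat H-H\|\le7N^8\eta=7N^{-24}. \tag{8}$$

**Step 4. Compression.** Let $G$ and $\hat G$ be the Hermitian parts of $H$ and $\hat H$. With $E=[g_1,\dots,g_K]$ we have $H=EQ(m\delta)E^H$. So $G$ has rank at most $K$, and condition (b) gives $G\succeq\gamma EE^H\succeq\gamma g_kg_k^H$.

Let $q$ be a unit vector orthogonal to the columns of $U$. By Weyl's inequality and (8),

$$\gamma|q^Hg_k|^2\le q^HGq\le\lambda_{K+1}(\hat G)+\|\hat G-G\|\le14N^{-24},$$

where $\lambda_{K+1}$ is the $(K+1)$-st largest eigenvalue. Hence $\|g_k-UU^Hg_k\|\le N^{-11}/2$.

Take $\theta_{m,k}=U^Hg_k$, so that $\theta_{m,k}^T\psi_m(u)=a(u)^TUU^Hg_k$. Together with (6) and $\|a(u)\|\le1$, this proves $(I_m)$.

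**Step 5. Output.** Except with probability $3n/N$, (6) and (8) hold in the last pass. For $u,v\in\Omega_n$ they give

$$|\hat F(u,v)-F_\lambda(u,v)|\le7N^{-24}+6\sqrt N\eta\le\epsilon .$$

By Step 2, the probability that $u$ or $v$ lies in $\Omega_0\setminus\Omega_n$ is at most $4nM/N$. The total failure probability is at most $3n/N+4P^{-7}\le\epsilon$. ∎

### A.3 Proof of Corollary 1

Take $\mathcal C=\{0\}$, and let $\Omega_0$ be the set on which $|u^Tw_k^*|\le1$ for all $k$. It has full measure, so no membership test is needed. Project each estimate onto the unit disc. Theorem 1 with accuracy $\epsilon'$ then gives $\mathbb E|\hat F-F_\lambda|\le3\epsilon'$. It suffices to reach error $O(\epsilon)$.

(i) The response lies in $[-2,2]$. A $1$-Lipschitz function on this interval extends by reflection to a $1$-Lipschitz function of period $8$. Its Fourier coefficients satisfy $\sum_jj^2|c_j|^2=O(1)$. By Cauchy–Schwarz,

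$$\sum_{j\ne0}|c_j|=O(1),\qquad\sum_{|j|>j_0}|c_j|=O(j_0^{-1/2}).$$

Take $j_0=\lceil\epsilon^{-2}\rceil$. If two laws on $[-2,2]$ have characteristic functions within $\varepsilon$ of each other at $\pi j/4$ for $1\le j\le j_0$, their $W_1$ distance is therefore $O(\varepsilon+\epsilon)$.

Estimate these $j_0$ values with $\epsilon'=\epsilon/j_0$. The expected largest error is at most $3\epsilon$. By linear programming, find a law on a grid of mesh $\epsilon/j_0$ that minimizes, up to $\epsilon$, the largest deviation from the estimates in real and imaginary parts. Comparing with the true law rounded to the grid shows that the expected $W_1$ error is $O(\epsilon)$.

(ii) Put $R=2+\sqrt{2\log(1/\epsilon)}$. The conditional mass outside $[-R,R]$ is at most $2\epsilon$, so it suffices to estimate the density of $y$ modulo $2R$. That density is

$$\frac1{2R}\sum_{j\in\mathbb Z}F_{\pi j/R}(u,v)\,e^{-\mathrm i\pi jy/R}.$$

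Choose $\lambda_0$ with $e^{-\sigma^2\lambda_0^2/2}=\epsilon\sigma/R$. Since $|F_s|\le e^{-\sigma^2s^2/2}$, the frequencies above $\lambda_0$ contribute $O(\epsilon)$ in $L^1$. For $s\le\lambda_0$ we have $Q(s)=e^{-\sigma^2s^2/2}Q(0)$, so (b) holds with $\gamma\epsilon\sigma/R$ in place of $\gamma$. There are $O(1+R\lambda_0)$ remaining coefficients. Estimating each with accuracy $\epsilon/(1+R\lambda_0)$ completes the proof. ∎

### A.4 Proofs of the Lemmata

*Proof of Lemma 1.* Form the matrix with rows $X_0^T,\dots,X_N^T$, and let $\Pi$ be the orthogonal projection onto its column space. Put $h=\Pi_{00}$. By exchangeability, $\mathbb Eh\le M/(N+1)$. So $h\le s/2$ except with probability $2M/(sN)$. The projection identities give

$$(1-h)X_0=\sum_{l\ge1}\Pi_{0l}X_l,\qquad\sum_{l\ge1}|\Pi_{0l}|^2=h-h^2 .$$

The coefficients $a_l=\Pi_{0l}/(1-h)$ have squared norm $h/(1-h)\le s$. ∎

*Proof of Lemma 2.* Put $b_0=1$ and $b_m=\zeta b_{m-1}$. In a formal variable $X$, define

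$$B(X)=\sum_{j=0}^mb_jX^j,\qquad r(X)=\sum_{j=1}^{m-1}(\zeta b_{j-1}-b_j)X^j .$$

Modulo $X^{m+1}$ we have $(1-\zeta X)B=1-r$, and therefore

$$\frac1{1-\zeta X}-B\,(1+r+r^2)=\frac{r^3}{1-\zeta X}.$$

Let $A_m$ be the coefficient of $X^m$ in $B(1+r+r^2)$. It has the stated degrees, and its coefficient sum is at most $(m+1)(1+2m+4m^2)\le14m^3$. The coefficients of $r(X)$ have total modulus at most $2m\varepsilon$. Since $|\zeta|=1$, the coefficient of $X^m$ on the right has modulus at most $(2m\varepsilon)^3$. ∎

## B Proofs of Parameter Recovery

### B.1 Proof of Theorem 2

Suppose a round starts with $|\mathcal C|\le K$ and with every regressor within $r$ of $\mathcal C$. We show that, except with probability $O(S^{-2})$, it ends with $|\mathcal C|\le K$ and Hausdorff distance at most $r/2$. There are at most $S$ rounds, so this suffices.

**Step 1. The test points.** Each of the following events fails with probability at most $S^{-2}$.

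- (E1) All $\|u_l\|\le S^3$.
- (E2) Each of the vectors $u_l-u_0$, $l\ge2$, is at distance at least $S^{-3}$ from the span of the others.
- (E3) For all $l\ge2$ and all labels $j,j',k$,
$$\big|(u_l-u_0)^Tw_j^*-(u_1-u_0)^Tw_k^*-(u_l-u_1)^Tw_{j'}^*\big|\ge S^{-7}\|w_k^*-w_j^*\| .$$

For (E1), use Markov's inequality. For (E2), condition on the points other than $u_l$ and apply the density bound along a normal to the span. The total failure probability is at most $2dLS^{-3}$. The expression in (E3) is $u_0^T(w_k^*-w_j^*)$ plus a term independent of $u_0$. So (E3) fails with probability at most $2dK^3LS^{-7}$.

**Step 2. The lists.** After rescaling, condition (a) of Theorem 1 holds and all frequencies are at most $6S^{18}$. Since $r>\epsilon$, we have $\mathbb E|\xi|/\rho\le S^{-2}$. The mat$Q(s)$ is diagonal, and in the original units

$$\mathrm{Re}\,Q_{kk}(s)\ge p_k-S^{-2}\ge p_{\min}/2\quad\text{for }|s|\le1/\rho .$$

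So (b) holds, and each call costs $S^{O(1)}$. On (E1), all $(2d+1)S^5$ estimates used in the round are accurate to $S^{-9}$, except with probability $S^{-3}$.

The triangular law on $[-1,1]$ has characteristic function $\chi(t)=(\sin(t/2)/(t/2))^2$. Define

$$\Sigma_{ab}(t)=\sum_kp_k\,\chi\!\left(\frac{(u_a-u_b)^Tw_k^*-t}{\rho}\right).$$

This is the mean of $F_\lambda(u_a,u_b)e^{-\mathrm i\lambda t}$ over $\lambda$ in the absence of noise. Noise changes that mean by at most $S^{-2}$. By Hoeffding's inequality, sampling the frequencies adds more than $S^{-2}$ to the error with probability at most $2e^{-S/2}$ at each of the $S^{O(1)}$ grid points. Thus, except with probability $O(S^{-2})$, every computed average is within $3S^{-2}$ of $\Sigma_{ab}(t)$.

If $t$ is within $\rho$ of some $(u_a-u_b)^Tw_k^*$, then $\Sigma_{ab}(t)\ge0.9p_{\min}$. By (E1), the grid contains such a point for each $k$. If $t$ is farther than $S\rho$ from all these values, then $\Sigma_{ab}(t)\le4S^{-2}$. Therefore

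$$Z_{ab}\text{ is within Hausdorff distance }S\rho\text{ of }\{(u_a-u_b)^Tw_k^*\}_k . \tag{9}$$

**Step 3. Matching.** Let $t\in Z_{10}$, and let $k$ be any label with $|t-(u_1-u_0)^Tw_k^*|\le S\rho$. Applying (9) to this label shows that a valid $t_l$ exists for every $l$.

Consider any valid choice. Let $j$ be a label associated with $t_l$ by (9), and let $j'$ be associated with the matching element of $Z_{l1}$. The left side of (E3) is at most $6S\rho$, so $\|w_j^*-w_k^*\|\le6S^8\rho$. By (E1),

$$|t_l-(u_l-u_0)^Tw_k^*|\le13S^{11}\rho .$$

By (E2), the basis dual to $(u_l-u_0)_{l\ge2}$ has norms at most $S^3$. So the candidate satisfies

$$\|c-w_k^*\|\le13dS^{14}\rho\le S^{15}\rho=r/6 .$$

By (9), every $t$ has such a label and every label has such a $t$. The candidates are therefore within Hausdorff distance $r/6$ of the regressors. Two retained candidates cannot both be within $r/6$ of one regressor, so at most $K$ remain. By maximality, the final Hausdorff distance is at most $r/6+r/3=r/2$. ∎

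### B.2 Proof of the Remark

Write $F_\lambda^{(\theta)}$ for the characteristic function at repeat probability $\theta$. Its label matrix is

$$Q(s)=\mathbb E[e^{\mathrm is\xi}]\,\big(\theta\,\mathrm{diag}(p)+(1-\theta)pp^T\big).$$

The scalar factor is real and at least $1/2$ at the frequencies used. Replacing the second observation by an independent one with probability $1/2$ produces data with repeat probability $\theta/2$. Theorem 1 applies to both streams with $\gamma=\theta p_{\min}/4$. Moreover,

$$F_\lambda^{(1)}=\frac{(2-\theta)F_\lambda^{(\theta)}-2(1-\theta)F_\lambda^{(\theta/2)}}{\theta}.$$

Estimating both terms with accuracy $\theta S^{-9}/4$ supplies the estimates that Algorithm 2 needs. ∎

### B.3 Proof of Theorem 3

Put $S_0=\lceil C_0dKL/(p_{\min}\beta)\rceil$, $\Gamma=2^{S_0}$ and $x=u-v$. Then $\mathbb E\|x\|\le2$, and every unit marginal of $x$ has density at most $L$.

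We describe a recursive procedure on a subset of the components, whose diameter we call $D$. Assume for now that it receives observations conditioned on the label lying in this subset. These obey (3) with the same $\mu$ and with weights at least $p_{\min}$. Each estimate in Steps 1 and 2 fails with probability $O(S_0^{-2})$.

**Step 1. Find the scale.** Solve $c^Tx_t=y_t$ on $d$ observations. As in (E1) and (E2), the $x_t$ and their dual basis have norms at most $S_0^3$. Since $|y_t-x_t^Tw_k^*|\le S_0^3D$ for every $k$ in the subset,

$$b:=\max_k\|c-w_k^*\|\le S_0^7D .$$

On $S_0^2$ fresh observations, set $B=S_0^3\max_t|y_t-c^Tx_t|$. The farthest component appears among them, and the density bound makes its first residual at least $bS_0^{-3}$. Also, all these $\|x_t\|$ are at most $S_0^4$. Hence

$$b\le B\le S_0^{14}D .$$

If $B=0$, the subset has one component, equal to $c$, and we return it.

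**Step 2. Find a gap.** Otherwise apply Theorem 2 to the responses $y-c^Tx$, with accuracy $\epsilon=B\Gamma^{-K^2-2}$ and failure probability $S_0^{-2}$. Since $\log_2(B/\epsilon)\le S_0^3$, the cost is $S_0^{O(1)}$. Add $c$ back to the returned centers.

The centers have fewer than $K^2$ pairwise distances. So one of the intervals $(B\Gamma^{-j-1},B\Gamma^{-j}]$, $1\le j\le K^2$, contains none of them. Write it as $(r,\Gamma r]$, where $\Gamma\epsilon\le r\le B\Gamma^{-2}$.

Being within distance $r$ is then an equivalence relation on the centers. Each regressor is within $\epsilon$ of exactly one class, and each class is within $\epsilon$ of a regressor. There are at least two classes, since otherwise $D\le3r<BS_0^{-14}$. Recurse on each class.

**Step 3. Supply the observations.** Send a fresh observation to the class of the center with the smallest absolute residual. If $\|x\|\le\Gamma$, the correct class has a residual at most $r$. Every center of another class is at distance at least $\Gamma r/2$ from the generating regressor. So the routing is wrong with probability at most $(2+4KL)/\Gamma$.

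The recursion has fewer than $2K$ nodes, and each node's subset has probability at least $p_{\min}$. Drawing $S_0^4$ times the required number of observations supplies a node except with probability $O(S_0^{-2})$. The total number drawn is $S_0^{O(1)}$.

Couple the procedure with the one that routes by the true labels. They differ with probability at most $S_0^{O(1)}2^{-S_0}$. The total failure probability is $O(KS_0^{-2})+S_0^{O(1)}2^{-S_0}\le\beta$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 1

Let $k=\lceil\log_2d\rceil$, and let $A\subseteq\{1,\dots,d\}$ be the hidden set of size $k$. An example is $(x,b)$ with $b=\vartheta\prod_{j\in A}x_j$, where the independent sign $\vartheta$ has mean $1/2$.

Draw $s\in\{\pm1\}^k$ uniformly subject to $\prod_js_j=b$, and output $(x,y)$ with $y=\frac1k\sum_js_j$. For the analysis, index $s$ by $A$ and put $w_j=s_jx_j/k$ on $A$ and $w_j=0$ elsewhere. Given $x$ and $\vartheta$, the signs of $w$ are uniform subject to having product $\vartheta$. So $w$ is independent of $x$, and $y=x^Tw$. This is noiseless MLR with $K=2^k\le2d$ and $p_{\min}=1/(2K)$.

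The function $g(y)=\cos(\pi k(1-y)/2)$ equals $\prod_js_j$ and is $(\pi k/2)$-Lipschitz. Its conditional mean is $\frac12\prod_{j\in A}x_j$. The sign of its mean under the learned law is wrong only if the $W_1$ error is at least $1/(\pi k)$. With $\epsilon=1/(40k)$, Markov's inequality bounds this probability by $1/10$. ∎

### C.2 Proof of Theorem 4

**Step 1. The instances.** Let $T$ be a large integer, and put

$$n=2^T,\qquad t=\lceil T^2/\log_2T\rceil,\qquad\varsigma=2^{-T^2},\qquad\sigma=n^{-t/2}.$$

Use $k=2T^3(T^2+1)$ blocks of $n$ coordinates each, so that $d=kn$. For each level $j=0,\dots,T^2$, give $2T^3$ of the blocks $b$ the weight $a_b=2^{-j}$.

Identify each block with $\mathbb F_n$. Evaluating all polynomials of degree below $T$ at $k$ distinct points gives $n^T$ vectors $h\in\mathbb F_n^k$, with $T$-wise independent uniform coordinates.

Also take a set of at most $(2k)^t=2^{O(T^2)}$ sign vectors $s\in\{\pm1\}^k$ whose uniform distribution is $t$-wise independent. Such a set is obtained by evaluating polynomials of degree below $t$ over a binary field of size in $[k,2k)$ and retaining one bit of each value.

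Choose independent uniform permutations $\kappa_b$ of the blocks, and write $\kappa$ for this secret. For each pair $(h,s)$, define a regressor whose only nonzero entry in block $b$ is $s_ba_b$, at position $\kappa_b(h_b)$. These regressors are distinct, and their number satisfies $2^{T^2}\le K\le2^{O(T^2)}$. The stated bounds on $d$, $\varsigma$, $\sigma$, norms and distances follow. For a suitable $c$ we have $n^{t/10}\ge R$.

**Step 2. One frequency.** Fix $\lambda$. Without the noise factor, the conditional characteristic function is

$$G_\kappa(x)=\mathbb E_{h,s}\prod_be^{\mathrm i\lambda a_bs_bx_{b,\kappa_b(h_b)}} .$$

Write $e^{\mathrm i\lambda a_bx}=c_b+f_b(x)$, where $c_b=\cos(\lambda a_b)e^{-\lambda^2a_b^2\varsigma^2/2}$. Under the law of one coordinate, $f_b$ has mean zero and squared $L^2$ norm $1-c_b^2$. Expanding the product gives $G_\kappa=\sum_AG_{\kappa,A}$ over sets $A$ of blocks, where

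$$G_{\kappa,A}=\prod_{b\notin A}c_b\cdot\mathbb E_{h,s}\prod_{b\in A}f_b\big(s_bx_{b,\kappa_b(h_b)}\big).$$

Below, norms and inner products are in $L^2$ of the design. We consider three ranges of $|A|$.

*Case $|A|\le T$.* The positions indexed by $A$ are independent and uniform for every $\kappa$. So these terms do not depend on $\kappa$. Call their sum $G_0$.

*Case $T<|A|\le t$.* Averaging over $s$ replaces each $f_b$ by $\cos(\lambda a_bx)-c_b$. The cosine has the law of $\cos(\lambda a_b(1+\varsigma g))$ with $g$ standard normal. So this factor has norm at most $\min(1,|\lambda|\varsigma)$. If $|\lambda|\le1$, then $\|G_{\kappa,A}\|\le\varsigma^T=2^{-T^3}$.

If $1<|\lambda|<2^{T^2+1}$, some level has $|\lambda|a_b\in[1,2)$, and hence $|c_b|\le0.55$. If $|\lambda|\ge2^{T^2+1}$, level zero has $|c_b|\le e^{-2}$. In either case at least $2T^3-t$ such blocks lie outside $A$, so again $\|G_{\kappa,A}\|\le2^{-T^3}$.

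There are $2^{O(T^2)}$ sets in this range. Their sum therefore has norm at most $2^{O(T^2)-T^3}\le n^{-t/2}$.

*Case $|A|>t$.* Fix $h$, $s$ and a function $\Psi\in L^2$. The functions $\prod_{b\in A}f_b(s_bx_{b,m_b})$ are orthogonal as $A$ and the positions $m_A$ vary. Normalize the nonzero ones, and let $\Psi_{A,m_A}$ be the corresponding coefficients of $\Psi$. We have

$$\sum_A\prod_{b\notin A}c_b^2\prod_{b\in A}(1-c_b^2)=1 .$$

By Cauchy–Schwarz, the inner product of $\Psi$ with the terms in this range, for this $(h,s)$, has squared modulus at most

$$\sum_{|A|>t}\big|\Psi_{A,(\kappa_b(h_b))_{b\in A}}\big|^2 .$$

Over $\kappa$, these positions are independent and uniform. By Bessel's inequality, the expectation is at most $n^{-t}\|\Psi\|^2$. Jensen's inequality preserves this bound when we average over $(h,s)$.

Combining the three cases, for every $\lambda$ and $\Psi$,

$$\big(\mathbb E_\kappa|\langle\Psi,G_\kappa-G_0\rangle|^2\big)^{1/2}\le2n^{-t/2}\|\Psi\| . \tag{10}$$

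**Step 3. One query.** The response is a number of modulus at most $k$ plus a centered Gaussian of variance at most $1$. So setting a query $q$ to zero on $|y|>3k$ changes its mean by at most $2e^{-2k^2}$. Make this change, and let $\hat q(x,\lambda)=\int q(x,y)e^{-\mathrm i\lambda y}dy$. Plancherel's theorem gives

$$\mathbb Eq=\frac1{2\pi}\int e^{-\sigma^2\lambda^2/2}\,\mathbb E_x\big[\hat q(x,\lambda)G_\kappa(x)\big]\,d\lambda,\qquad\int\|\hat q(\cdot,\lambda)\|^2d\lambda\le12\pi k .$$

Define the *reference answer* by replacing $G_\kappa$ with $G_0$ and taking the real part. It does not depend on $\kappa$. By (10), Minkowski's inequality and Cauchy–Schwarz, its root mean square error over $\kappa$ is

$$O\big(n^{-t/2}\sqrt{k/\sigma}\big)=O\big(\sqrt k\,n^{-t/4}\big).$$

So it violates the tolerance $n^{-t/10}$ with probability $O(kn^{-3t/10})$.

**Step 4. The algorithm.** Let the oracle give the reference answer whenever that answer is valid. Fix the algorithm's random bits and run it on the reference answers. This produces at most $n^{t/10}$ queries and a list of outputs, all independent of $\kappa$. By a union bound, the actual run coincides with this one with probability $1-o(1)$.

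A vector at distance less than $1/2$ from a regressor determines the position of that regressor's nonzero entry in each of the $2T^3$ blocks of level zero. For a fixed vector and a fixed $(h,s)$, this happens with probability at most $n^{-2T^3}$. A union bound over outputs and regressors gives $K^2n^{-2T^3}=o(1)$. ∎
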